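# Queries Reveal Five Sixths of What the Weights Reveal: Leave-One-Out Distinguishability of Gradient-Trained Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a wide neural network leaks about one training record through its **weights**, and how much through its **predictions**. The network has any depth and a smooth activation, and all its layers are trained from a secret random initialization. As the width grows, the weights become statistically equivalent to two numbers per record. This gives the **optimal membership inference attack** and an exact formula for leave-one-out distinguishability (LOOD), which involves a third kernel besides the NNGP and neural tangent kernels. We then optimize over all query sets. Consider deep networks initialized at the edge of chaos and fitted with the logistic loss and a penalty on the distance to initialization. For these, the best queries reveal a fraction $5/6-O(1/d)$ of the leakage of the weights, where $d$ is the input dimension. The constant does not depend on the data, the activation or the strength of the penalty. The differing point, even together with any fixed set of other points, reveals less than $2/3$.

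## 1 Introduction

A privacy audit usually asks a model for its prediction on a record and tests whether that record was used in training. The value of such an audit depends on how much it misses. Would other queries have revealed more? Would the weights?

Ye et al. (2024) made these questions quantitative through *leave-one-out distinguishability*, the divergence between the outputs of models trained with and without a record. They model the trained network by a Gaussian process posterior and prove that the differing point is a stationary query. Their experiments suggest that it is the best query and that further queries add nothing. For a Bayesian posterior this is exactly right, even against an adversary who holds the weights, because the likelihood ratio depends only on the loss at that record (Sablayrolles et al., 2019). A network trained by gradient methods, however, is not a posterior sample.

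We compute the **leakage of the trained network itself** in the limit of large width (Section 3). The difficulty is that the observation is a weight vector of growing dimension. Linearizing the network does not resolve this. Its Hessian vanishes in operator norm but not in Frobenius norm, and in a deep network this Frobenius norm supplies the leading term of the leakage. We show that the weights matter only through the prediction $f$ and the statistic $\theta\cdot\nabla_\theta f-\Delta_\theta f$ at each record (Theorem 3.1).

We then compare **queries with weights** (Section 4). The comparison becomes a question about a branching process: how well does its last generation predict its total size? For deep networks at the edge of chaos the answer is universal (Theorem 4.1).

| The adversary observes | Fraction of the leakage |
|---|---|
| predictions at $q$ fixed points, including the training inputs | $\frac23(1-\frac1q)$ |
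| predictions at an optimal set of queries | between $\frac56-\frac{2}{3(d+3)}$ and $\frac56$ |
| all weights | $1$ |

These values are for training to convergence with a penalty on the distance to initialization. For plain gradient descent we give the corresponding formula for any number of steps (Theorem 4.2). Finally, we explain how **depth, activation and initialization** affect the leakage and its visible fraction (Section 5).

## 2 LOOD of a Trained Network and its Connections to Related Concepts

Let $D'=D\cup\{S\}$ be two datasets known to the adversary. The initialization is secret and is the only source of randomness.

**Definition 2.1 (LOOD at infinite width).** Consider an observation of the trained network of width $m$. Suppose that its log-likelihood ratio for $D$ against $D'$ converges in distribution under $D$ as $m\to\infty$. Its LOOD is the mean of the limit. We write $\mathrm{LOOD}_W$ when the observation is the weight vector, and $\mathrm{LOOD}(Q)$ when it is the vector of predictions on a finite set $Q$. The black-box leakage is $\mathrm{LOOD}_B=\sup_Q\mathrm{LOOD}(Q)$.

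This is the KL divergence of the limiting testing problem. Extra queries can only help, so we always include the training inputs in $Q$.

***Networks.*** Inputs lie on the unit sphere of $\mathbb R^d$, $d\ge2$, and no two of them are equal or antipodal. The network has $L\ge 2$ layers and hidden width $m$:
$$h^1=W^1x,\qquad h^{l+1}=m^{-1/2}W^{l+1}\phi(h^l)+\beta b^{l+1},\qquad f(\theta,x)=h^L\in\mathbb R .$$
The vector $\theta$ of all weights and biases is initialized from the standard Gaussian law $\gamma_m$. The activation $\phi\in C^3$ is not affine, and $\phi',\phi'',\phi'''$ are bounded. With $G\sim N(0,1)$, we assume $\mathbb E\phi'(G)\ne0$ and use the variance-preserving normalization $\mathbb E\phi(G)^2+\beta^2=1$. Rescaled tanh, GeLU, SiLU and softplus all qualify.

***Training.*** Record $i$ has an input $x_i$ and a convex loss $\ell_i\ge0$ of class $C^2$, with $\ell_i''\le1$. Let $X$ list the inputs of $D'$, followed by any query points under consideration, and put $R_D(z)=\sum_{i\in D}\ell_i(z_i)$. We treat two algorithms.

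* *Gradient descent* takes $\tau$ steps of size $\eta$ on $R_D(f(\theta,X))$. We assume $\eta\|\Theta_{D'D'}\|_{\rm op}<1$, where $\Theta$ is the neural tangent kernel.
* *Anchored training* returns a minimizer of $R_D(f(\theta,X))+|\theta-\theta_0|^2/(2\eta)$, where $\theta_0$ is the initialization and $\eta>0$ is arbitrary.

***White-box and black-box attacks.*** Suri et al. (2024) use a description of stationary SGD near a minimum to argue that the weights reveal more than the loss. Empirically, attacks improve when they compare the target with reference points (Zarifzadeh et al., 2024) or measure curvature in the input (Ravikumar et al., 2024). In our setting we compute the gap between weights and queries, and we show that these two kinds of extra queries are asymptotically all that help.

***Differential privacy.*** Upper bounds on leakage are known for wide networks trained with added noise (Ye et al., 2023) and for Gaussian process posterior samples (Maciazek, 2026). Hyland and Tople (2019) study the randomness of the seed empirically. Anchored training is a form of objective perturbation, and our change of variables for it comes from that literature (Chaudhuri et al., 2011; see Watkins and Arora, 2026, for finitely many steps). Here the model is nonconvex, its dimension diverges, and we obtain the limit of the likelihood ratio.

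***Wide networks.*** The limiting law of the predictions is due to Jacot et al. (2018) and Lee et al. (2019). The smallness of the Hessian in operator norm is due to Liu et al. (2020). Liang and Tran-Bach (2022) represent the NNGP kernel by a branching process. Our Jacobian calculation follows the transformation formula for Gaussian measures of Ramer (1974).

## 3 An Analytical Framework for the LOOD of Trained Networks

***Three kernels from one tree.*** For standard Gaussians $G,G'$ with correlation $t$, let $\psi(t)=\beta^2+\mathbb E\phi(G)\phi(G')$. The Hermite expansion shows that $\psi$ is a probability generating function and that $\psi^{(k)}(t)=\mathbb E\phi^{(k)}(G)\phi^{(k)}(G')$ for $k=1,2,3$. Put
$$\chi=\psi'(1)=\mathbb E\phi'(G)^2,\qquad v=\psi''(1)=\mathbb E\phi''(G)^2>0 .$$
Let $Z_0=1,Z_1,\dots$ be the Galton–Watson process with offspring generating function $\psi$. Let $Z=Z_{L-1}$ and $T=Z_0+\dots+Z_{L-1}$. For $t=x\cdot y$, define
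$$K(t)=\mathbb E[t^Z],\qquad \Theta(t)=\mathbb E[T\,t^Z],\qquad \Xi(t)=\mathbb E[T^2t^Z].$$
The function $F=\mathbb E[s^Tt^Z]$ equals $st$ for one layer, and each further layer replaces it by $s\psi(F)$. Write $\Lambda=\Xi-\Theta$. Differentiating at $s=1$ gives $K_1=\Theta_1=t$, $\Lambda_1=0$ and
$$
\begin{aligned}
K_{l+1}&=\psi(K_l),\qquad \Theta_{l+1}=K_{l+1}+\psi'(K_l)\Theta_l,\\
\Lambda_{l+1}&=\psi'(K_l)(\Lambda_l+2\Theta_l)+\psi''(K_l)\Theta_l^2 .
\end{aligned}\tag{1}
$$
Thus $K$ is the NNGP kernel and $\Theta$ is the neural tangent kernel. We use the same letters for the kernel matrices on $X$.

***Two numbers per record.*** Define
$$g(\theta,x)=\theta\cdot\nabla_\theta f(\theta,x)-\Delta_\theta f(\theta,x),\qquad U(\theta)=\big(f(\theta,X),\,g(\theta,X)\big).$$
Both components can be computed from the released weights by automatic differentiation. Let $\nu$ be the centered Gaussian law of a pair $(z,w)$ with covariance
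$$\Sigma=\begin{pmatrix}K&\Theta\\ \Theta&\Xi\end{pmatrix}.$$
At infinite width, training moves the initial predictions $z$ to $z+\Theta a_D(z)$. The coefficients are as follows.

* For gradient descent, $a_D(z)=-\eta\sum_{k<\tau}\nabla R_D(z^k)$, where $z^0=z$ and $z^{k+1}=z^k-\eta\Theta\nabla R_D(z^k)$.
* For anchored training, $a_D(z)=-\eta\nabla R_D(\hat z)$, where $\hat z+\eta\Theta\nabla R_D(\hat z)=z$.

**Theorem 3.1 (The weights reduce to $U$).** *For either algorithm, the law of $(z+\Theta a_D(z),\,w+\Xi a_D(z))$ has a continuous positive density $p_D$ with respect to $\nu$. Let $P_{m,D}$ be the law of the trained weights. Under both $D$ and $D'$,*
$$\log\frac{dP_{m,D}}{dP_{m,D'}}(\theta)-\log\frac{p_D}{p_{D'}}\big(U(\theta)\big)\longrightarrow0\quad\text{in probability.}$$
*Under $P_{m,D}$, the law of $U$ converges weakly to $p_D\nu$, and the law of the predictions $f(\theta,X)$ converges in total variation.*

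The proof is deferred to Appendix B. By the Neyman–Pearson lemma, thresholding $p_{D'}(U)/p_D(U)$ is asymptotically the most powerful attack on the weights at every positive false positive rate. For anchored training the density is
$$p_D(z,w)=\det\big(I+\eta\Theta\nabla^2R_D(z)\big)\exp\Big(-\eta\nabla R_D(z)\cdot w-\tfrac{\eta^2}{2}\nabla R_D(z)^\top\Xi\,\nabla R_D(z)\Big).\tag{2}$$

***The formula for LOOD.*** Given $z$, let $z'$ be the initial predictions from which training on $D'$ reaches the same final predictions as training on $D$ does from $z$. Put $\delta(z)=a_D(z)-a_{D'}(z')$, so that $z'=z+\Theta\delta(z)$. The vector $\delta$ vanishes outside the training inputs.

**Theorem 3.2 (Exact LOOD).** *Let $M_Q=\Theta_{QQ}K_{QQ}^{-1}\Theta_{QQ}$ and $V=\mathbb E[\operatorname{tr}(\Theta\nabla\delta)-\log\det(I+\Theta\nabla\delta)]$. Then*
$$\mathrm{LOOD}_W=\tfrac12\mathbb E[\delta^\top\Xi\,\delta]+V,\qquad \mathrm{LOOD}(Q)=\tfrac12\mathbb E[\delta^\top M_Q\,\delta]+V.\tag{3}$$
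*For anchored training, $\delta=\eta\,\ell_S'(\hat z_S)\,e_S$ and $0\le V\le\frac12\eta^2\Theta(1)^2\,\mathbb E\ell_S''(\hat z_S)^2$.*

Here $e_S$ is the coordinate vector of the differing record, and $\hat z_S$ is its prediction under the model trained without it.

## 4 Optimizing LOOD over All Query Sets

Define the *visible fraction* of the architecture by
$$\rho_L=\sup_Q M_Q(S,S)\,/\,\Xi(1).$$
By rotation invariance it does not depend on $x_S$. The logistic loss satisfies $\ell''\le|\ell'|$. For anchored training with this loss, (3) therefore gives
$$\rho_L\le\frac{\mathrm{LOOD}_B}{\mathrm{LOOD}_W}\le\rho_L+\frac{\Theta(1)^2}{\Xi(1)}\tag{4}$$
for every dataset and every $\eta$. For another loss, the last term is multiplied by $\mathbb E\ell_S''(\hat z_S)^2/\mathbb E\ell_S'(\hat z_S)^2$.

The *edge of chaos* is the initialization $\chi=1$, at which gradients neither vanish nor explode with depth (Schoenholz et al., 2017). Put $c_d=\frac56-\frac{2}{3(d+3)}$.

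**Theorem 4.1 (The five-sixths law).** *Let $\chi=1$ and $L\to\infty$. Then $\Theta(1)=L$, $\Xi(1)\sim vL^3/3$, and $c_d-o(1)\le\rho_L\le\frac56+o(1)$. Consequently, for anchored training with the logistic loss,*
$$\frac56-\frac{2}{3(d+3)}-o(1)\ \le\ \frac{\mathrm{LOOD}_B}{\mathrm{LOOD}_W}\ \le\ \frac56+o(1),$$
*uniformly over all datasets of all sizes, all differing records and all $\eta>0$. If instead $Q$ is a fixed set of $q$ points, then $\mathrm{LOOD}(Q)/\mathrm{LOOD}_W\to\frac23(1-\frac1q)$.*

The proof is deferred to Appendix C. The weights give access to $\mathbb ET^2$, while queries give access to at most $\mathbb E[\mathbb E[T\mid Z]^2]$. On survival, $\mathbb E[T\mid Z]$ is asymptotically the affine function $\frac L3(\frac{vL}2+Z)$, and the constant follows.

The two terms of this affine function identify the **near-optimal queries**. Let $\bar f$ be the mean of $f$ over the sphere, and let $\mathcal L=-\Delta_{\rm sphere}/(d-1)$. For large $d$ and $L$, the best substitute for $g(x_S)$ that queries can provide is
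$$\frac L3\Big(\frac{vL}{2}\big(f(x_S)-\bar f\big)+\mathcal Lf(x_S)\Big).$$
So, besides the training inputs, the adversary should query reference points to estimate $\bar f$, and $2(d-1)$ points very close to $x_S$ to estimate the curvature.

**Theorem 4.2 (Plain gradient descent).** *Let $\chi=1$. Fix the datasets and the number of steps, and let $\eta=\eta_0/L$ with $\eta_0<1/|D'|$. As $L\to\infty$,*
$$\mathrm{LOOD}_W=\frac{vL^3}{6}\,\mathbb E\Big[\tfrac{14}{15}|\delta|^2+\tfrac1{15}\Big(\sum_i\delta_i\Big)^2\Big]+o(L),$$
$$c_d\,\frac{vL^3}{6}\,\mathbb E|\delta|^2-o(L)\ \le\ \mathrm{LOOD}_B\ \le\ \frac56\cdot\frac{vL^3}{6}\,\mathbb E|\delta|^2+o(L).$$
*In particular, $\mathrm{LOOD}_B\le\frac{25}{28}\mathrm{LOOD}_W+o(L)$ for every number of steps.*

When $\eta_0\tau$ is small, $\delta$ equals $\eta\tau\ell'_S(z_S)e_S$ to leading order. For a nonconstant loss, both leakages are then of order $L$, and their ratio is close to the one in Theorem 4.1.

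## 5 Explaining the Effect of Depth, Activation and Initialization

At the edge of chaos, anchored training with the logistic loss has
$$\mathrm{LOOD}_W\sim\tfrac16\,(\eta L)^2\cdot L\cdot\mathbb E\phi''(G)^2\cdot\mathbb E\ell'_S(\hat z_S)^2 .$$
The factor $\eta L$ sets how far one record can move a prediction. With it held fixed, the leakage per unit of squared residual is proportional to the depth and to the mean squared curvature of the activation. This happens even though $K$ tends to a constant kernel. So the link between nearly constant kernels and low leakage, which Ye et al. (2024) establish for posteriors, does not carry over to trained networks.

Away from the edge of chaos, the visible fraction changes.

**Proposition 5.1 (Ordered and chaotic initialization).** *If $\chi<1$, then $\rho_L\to(1-\chi)/(1-\chi^2+v)$. If $\chi>1$, then $\liminf_L\rho_L\ge(d-1)/(d+1)$.*

In the chaotic phase and in high dimension, queries reveal almost everything. In the ordered phase, as $\chi$ approaches $1$ with $v$ bounded below, they reveal an arbitrarily small fraction. Indeed $\Theta(1)^2/\Xi(1)\le\rho_L$, so the ratio in (4) is at most $2\rho_L$.

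## 6 Conclusions

The leakage of a wide trained network has an exact description in terms of three kernels. The description yields the optimal attack on the weights. It also shows that, for deep networks at the edge of chaos, a black-box audit of anchored training can be tight up to a universal factor close to $6/5$, provided that it probes the neighborhood of the record.

***Future works.*** Our limits take the width to infinity first, so they do not cover feature learning or a number of queries that grows quickly with the width. We prove convergence of likelihood ratios, and hence of attack performance. We do not prove convergence of the finite-width KL divergence, which is sensitive to rare initializations. ReLU lies outside our assumptions. It would be interesting to find the trees, and the constants, for convolutional and attention layers.

## A Table of Notations

| Symbol | Meaning |
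|---|---|
| $m,\ L,\ d$ | width, depth, input dimension |
| $\gamma_m,\ \nu$ | law of the initial weights, limiting law of $U$ at initialization |
| $f_i,\ g_i,\ H_i$ | $f(\theta,x_i)$, $g(\theta,x_i)$, $\nabla^2_\theta f(\theta,x_i)$ |
| $T,\ Z$ | total size and last generation of the tree |
| $\Phi_\#P$ | image of the measure $P$ under the map $\Phi$ |
| $o_P,\ O_P$ | orders in probability under $\gamma_m$ |

## B Deferred Proofs for Section 3

In this appendix $L$, $d$ and $X$ are fixed, and $m\to\infty$.

### B.1 Estimates on the network

**Lemma B.1.** *Under $\gamma_m$ the following hold.*

*(a) For all $u$, $\ |\nabla f_i(\theta+u)|+\|H_i(\theta+u)\|_F\le(\omega+|u|)^C$, where every moment of $\omega=\omega(\theta)$ is bounded in $m$.*

*(b) $\|H_i\|_{\rm op}=o_P(1)$, and $\sup_{|u|\le r}\|H_i(\theta+u)-H_i(\theta)\|_F=o_P(1)$ for each $r$.*

*(c) $f(\theta,X)$ converges in law to $N(0,K)$. In probability, $\nabla f_i\cdot\nabla f_j\to\Theta_{ij}$ and $\langle H_i,H_j\rangle_F\to\Lambda_{ij}$.*

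*Proof.* (a) Let $\omega=2+m^{-1/2}\sum_l(\|W^l\|_{\rm op}+|b^l|)$. Its moments are bounded, by the standard estimate on Gaussian matrices. Fix an input, and put $J_l=\partial h^l/\partial\theta$ and $A_l=\operatorname{diag}(\phi'(h^l))J_l$. Split the parameters into $W^{l+1}$, $b^{l+1}$ and the earlier ones. Then
$$J_{l+1}=\big[\,m^{-1/2}I\otimes\phi(h^l)^\top,\ \ \beta I,\ \ m^{-1/2}W^{l+1}A_l\,\big].\tag{5}$$
For a vector $e$, write $H^l[e]=\sum_ke_k\nabla^2h^l_k$ and $\bar e=m^{-1/2}(W^{l+1})^\top e$. The chain rule gives $H^1=0$ and
$$H^{l+1}[e]=H^l[\phi'(h^l)\odot\bar e]+J_l^\top\operatorname{diag}\big(\phi''(h^l)\odot\bar e\big)J_l+E+E^\top.\tag{6}$$
Here $E=m^{-1/2}e\otimes A_l$ is the block that pairs $W^{l+1}$ with the earlier parameters. It satisfies
$$\|E\|_F\le|e|\,\|A_l\|_{\rm op},\qquad \|E\|_{\rm op}=m^{-1/2}|e|\,\|A_l\|_{\rm op}.$$
Induction on $l$ now gives
$$|\phi(h^l)|\le\omega^C\sqrt m,\qquad\|J_l\|_{\rm op}\le\omega^C,\qquad\|H^l[e]\|_F\le\omega^C|e|.\tag{7}$$
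Since $\omega(\theta+u)\le\omega(\theta)+C|u|$, this proves (a).

(b) Define the backward vectors $e^L=1$, $\bar e^l=m^{-1/2}(W^{l+1})^\top e^{l+1}$ and $e^l=\phi'(h^l)\odot\bar e^l$. Their norms are $O_P(1)$. Unrolling (6) gives
$$H=\sum_{l<L}\big(J_l^\top\operatorname{diag}(s^l)J_l+E_l+E_l^\top\big),\qquad s^l=\phi''(h^l)\odot\bar e^l,\quad E_l=m^{-1/2}e^{l+1}\otimes A_l .$$

We claim that $|\bar e^l|_\infty=o_P(1)$. Let $\Pi$ be the projection onto $\phi(h^l)$. The coordinates of $h^l$ are conditionally i.i.d. Gaussian with variance tending to $1$. Hence $|\phi(h^l)|_\infty/|\phi(h^l)|=o_P(1)$, and so $|\Pi\bar e^l|_\infty=o_P(1)$. The vector $e^{l+1}$ depends on $W^{l+1}$ only through $W^{l+1}\Pi$. Therefore $(I-\Pi)\bar e^l$ is conditionally centered Gaussian, with coordinate variances at most $|e^{l+1}|^2/m$. This proves the claim, and $\|H\|_{\rm op}=o_P(1)$ follows.

Now perturb $\theta$ by $u$ with $|u|\le r$, and let $\mathrm d$ denote the resulting change. All the following estimates are uniform in $u$. By (7), $|\mathrm dh^l|=O_P(1)$. By (5) and induction, $\|\mathrm dJ_l\|_F$ and $\|\mathrm dA_l\|_F$ are $O_P(1)$. Backward induction gives
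$$|\mathrm d\bar e^l|\le O_P(1)\big(|\mathrm de^{l+1}|+m^{-1/2}\big),\qquad|\mathrm de^l|+|\mathrm ds^l|\le C|\mathrm d\bar e^l|+C|\bar e^l|_\infty|\mathrm dh^l|=o_P(1).$$
Consequently
$$\|\mathrm dH\|_F\le O_P(1)\sum_l\Big(|\mathrm ds^l|+|s^l|_\infty\|\mathrm dJ_l\|_F+|\mathrm de^{l+1}|+m^{-1/2}\|\mathrm dA_l\|_F\Big)=o_P(1).$$

(c) Given the earlier layers, the neurons of layer $l$ are i.i.d. centered Gaussian vectors indexed by $X$. By the law of large numbers and induction, their covariance tends to $K_l$. Also, averages over the neurons of continuous functions of polynomial growth tend to the corresponding Gaussian expectations. This proves the first assertion.

We next show by induction that, for a single neuron of layer $l$, the inner products of its gradients and of its Hessians at two inputs $x,y$ tend to $\Theta_l$ and $\Lambda_l$. This is exact for $l=1$. For $r=1,2$, define the matrices
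$$(\Gamma_r)_{jk}=\big\langle\nabla^r[\phi(h^l_j(x))],\ \nabla^r[\phi(h^l_k(y))]\big\rangle .$$
By (7), their operator norms are at most $\omega^C$. For a neuron of layer $l+1$ with incoming weights $\xi$, the two inner products are
$$\frac{\phi(h^l(x))\cdot\phi(h^l(y))}{m}+\beta^2+\frac{\xi^\top\Gamma_1\xi}m
\qquad\text{and}\qquad
\frac{2\operatorname{tr}\Gamma_1+\xi^\top\Gamma_2\xi}m .$$
Since $\xi$ is independent of $\Gamma_r$, we have $\xi^\top\Gamma_r\xi/m=\operatorname{tr}\Gamma_r/m+o_P(1)$.

To evaluate the traces, use $\nabla[\phi(h)]=\phi'\nabla h$ and $\nabla^2[\phi(h)]=\phi'\nabla^2h+\phi''\nabla h\nabla h^\top$. By (7), the induction hypothesis holds in every $L^p$. So does $\|\nabla^2h^l_k\|_{\rm op}\to0$, which is (b) for a shallower network and which removes the cross terms. The neurons are exchangeable, so
$$\operatorname{tr}\Gamma_1/m\to\psi'(K_l)\Theta_l,\qquad \operatorname{tr}\Gamma_2/m\to\psi'(K_l)\Lambda_l+\psi''(K_l)\Theta_l^2 .$$
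These are the recursions (1). ∎

### B.2 One update

For a $C^1$ vector field $k$, let $\nabla^*k=\theta\cdot k-\operatorname{tr}\nabla k$. If $k$ and $\nabla k$ have polynomial growth, Gaussian integration by parts gives
$$\mathbb E(\nabla^*k)^2=\mathbb E|k|^2+\mathbb E\operatorname{tr}\big((\nabla k)^2\big)\le\mathbb E|k|^2+\mathbb E\|\nabla k\|_F^2.\tag{8}$$
Since $g_i=\nabla^*\nabla f_i$, the statistic $U$ is tight under $\gamma_m$.

For a $C^1$ map $c:\mathbb R^X\to\mathbb R^X$, define an update of the weights and its Gaussian Jacobian,
$$\Phi_c(\theta)=\theta+\sum_ic_i\big(f(\theta,X)\big)\nabla f_i,\qquad j_{m,c}=|\det\nabla\Phi_c|\,e^{(|\theta|^2-|\Phi_c|^2)/2}.$$
Their counterparts at infinite width are
$$\varphi_c(z,w)=\big(z+\Theta c(z),\,w+\Xi c(z)\big),\qquad j_c(z,w)=|\det(I+\Theta\nabla c)|\,e^{-c\cdot w-c^\top\Xi c/2}.$$

**Lemma B.2.** *We have $j_{m,c}=j_c(U)+o_P(1)$ and $U\circ\Phi_c=\varphi_c(U)+o_P(1)$.*

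*Proof.* By tightness we may assume that $c$ has compact support. Put $u=\Phi_c(\theta)-\theta$. Then $\nabla u=H_c+N$, where $H_c=\sum_ic_iH_i$, and $N=\sum_{i,j}\partial_jc_i\,\nabla f_i\nabla f_j^\top$ has rank at most $|X|$. Lemma B.1 gives
$$\log\det(I+H_c)=\operatorname{tr}H_c-\tfrac12c^\top\Lambda c+o_P(1),$$
because the remainder of the expansion is $O(\|H_c\|_{\rm op}\|H_c\|_F^2)$. Sylvester's determinant identity gives
$$\det\big(I+(I+H_c)^{-1}N\big)=\det(I+\Theta\nabla c)+o_P(1).$$
Finally, $|u|^2=c^\top\Theta c+o_P(1)$ and $\theta\cdot u-\operatorname{tr}H_c=c\cdot g$. Since $\Xi=\Theta+\Lambda$, this proves the first assertion.

The $f$-component of the second assertion follows from Taylor's formula and Lemma B.1. For the $g$-component, put $k=\nabla f_i(\theta+u)-\nabla f_i(\theta)$ and $\tilde H=H_i(\theta+u)$. Then $\nabla k=\tilde H-H_i+\tilde H\nabla u$, and therefore
$$g_i(\theta+u)-g_i(\theta)=\nabla^*k+u\cdot\nabla f_i(\theta+u)+\operatorname{tr}(\tilde H\nabla u).$$
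By Lemma B.1(b), $|k|$ and $\|\nabla k\|_F$ tend to zero in probability. By (a) they also do so in $L^2$, so (8) gives $\nabla^*k=o_P(1)$. The second term is $(\Theta c)_i+o_P(1)$. In the third term, $\operatorname{tr}(\tilde HN)=o_P(1)$ because $N$ has bounded rank, and $\operatorname{tr}(\tilde HH_c)=(\Lambda c)_i+o_P(1)$. ∎

***Injectivity.*** In each of the next two cases there are sets $G_m$ with $\gamma_m(G_m)\to1$ on which $\Phi_c$ is injective with nonzero Jacobian. We use Lemma B.1 on balls $B(\theta,r_m)$, where $r_m\to\infty$ slowly enough.

* Suppose $c$ is constant, or $c=-\eta\nabla R_D$ with the step size of gradient descent. With probability tending to one, $|u(\theta)|\le r_m/2$ and $\|\nabla u\|_{\rm op}<1$ on $B(\theta,r_m)$. Two such points with the same image lie within $r_m$ of each other, and hence coincide.
* Suppose $c=\eta\nabla R_D$. Then $\theta$ is a stationary point of the anchored objective with anchor $\Phi_c(\theta)$. With probability tending to one, this objective is strictly convex on $B(\theta,r_m)$. The ball also contains every point with no larger objective value, since $\ell_i\ge0$ and the value at $\theta$ is $O_P(1)$. So $\theta$ is the unique output of anchored training started at $\Phi_c(\theta)$.

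**Lemma B.3.** *Under $\gamma_m$, $U$ converges in law to $\nu$.*

*Proof.* Let $\mu$ be a subsequential limit. For constant $c$, put $\mu_c=(\varphi_c)_\#(j_c\mu)$. For bounded continuous $F\ge0$, a change of variables gives
$$\int_{G_m}F(U\circ\Phi_c)\,j_{m,c}\,d\gamma_m\le\int F(U)\,d\gamma_m .$$
Lemma B.2 and Fatou's lemma yield $\mu_c\le\mu$ for every $c$. The operation $\mu\mapsto\mu_c$ is monotone, and direct substitution shows $(\mu_{-c})_c=\mu$. Hence $\mu=(\mu_{-c})_c\le\mu_c\le\mu$.

The $z$-marginal of $\mu$ is $N(0,K)$. Integrating $e^{ib\cdot z}$ against $\mu_c=\mu$ gives
$$\mathbb E_\mu e^{ib\cdot z-c\cdot w}=\exp\big(-\tfrac12b^\top Kb-ib^\top\Theta c+\tfrac12c^\top\Xi c\big)$$
for all real $b,c$. This identifies $\mu$ as $\nu$. ∎

### B.3 Proof of Theorem 3.1

Suppose that $z\mapsto z+\Theta c(z)$ is a diffeomorphism. Then so is $\varphi_c$, and
$$(\varphi_c)_\#(j_c\nu)=\nu.\tag{9}$$
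To see this, write $(z,w)=(F_1\xi,F_2\xi)$ with $\xi$ standard Gaussian. Change variables by the diffeomorphism $\xi\mapsto\xi+F_2^\top c(F_1\xi)$, whose Jacobian determinant is $\det(I+\Theta\nabla c)$. This does not require $\Sigma$ to be invertible.

The hypothesis holds for a gradient step, since on the training coordinates the map is the identity plus a contraction. It also holds for $c=\eta\nabla R_D$, by Hadamard's global inverse theorem, since the Jacobian is bounded and has determinant at least $1$.

Let $p$ be a continuous positive probability density with respect to $\nu$. Say that laws $P_m$ *have profile $p$* if the density $p_m$ of their absolutely continuous part with respect to $\gamma_m$ satisfies $p_m=p(U)+o_P(1)$. In that case, by Lemma B.3 and Le Cam's first and third lemmas, $P_m$ and $\gamma_m$ are mutually contiguous, and $U$ converges in law to $p\nu$ under $P_m$. So all assertions except the one about total variation follow once $P_{m,D}$ is shown to have profile $p_D$.

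***Anchored training.*** Take $c=\eta\nabla R_D$. The second injectivity statement gives $P_{m,D}\ge\mathbf 1_{G_m}j_{m,c}\,\gamma_m$. By Fatou's lemma and (9), the mass of the right side tends to $1$. Hence the profile is $j_c$, which is (2). By (9), $j_c\nu=(\varphi_c^{-1})_\#\nu$, and $\varphi_c^{-1}=\varphi_{a_D}$.

***Gradient descent.*** The initial law has profile $1$. Suppose $P_m$ has profile $p$, and take $c=-\eta\nabla R_D$. By (9), $(\varphi_c)_\#(p\nu)=p'\nu$, where $p'=(p/j_c)\circ\varphi_c^{-1}$. We show that $(\Phi_c)_\#P_m$ has profile $p'$.

By Lemma B.2, we may shrink $G_m$, keeping $\gamma_m(G_m)\to1$, so that uniformly on $G_m$
$$p_m/j_{m,c}=(1+o(1))\,p'(U\circ\Phi_c).$$
By contiguity, the singular mass of $P_m$ and its mass outside $G_m$ tend to zero. A change of variables then shows that $(\Phi_c)_\#P_m$ is within $o(1)$ in total variation of $\mathbf 1_{\Phi_c(G_m)}\,p'(U)\,\gamma_m$.

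It remains to remove the indicator. By Lemma B.2 and contiguity, $U$ converges in law to $p'\nu$ under $(\Phi_c)_\#P_m$. Thus, for continuous $F\ge0$ of compact support,
$$\int_{\Phi_c(G_m)}(Fp')(U)\,d\gamma_m\to\int Fp'\,d\nu .$$
By Lemma B.3, the integral over all weights has the same limit. Since $p'$ is continuous and positive and $U$ is tight, $\gamma_m(\Phi_c(G_m))\to1$. Induction over the $\tau$ steps finishes the argument.

***Total variation for the predictions.*** The matrix $K$ is invertible. Indeed, $\phi$ is not a polynomial, so $K(t)$ has infinitely many positive coefficients, and the matrices $((x_i\cdot x_j)^k)_{ij}$ tend to $I$ as $k\to\infty$.

Under $\gamma_m$, $U$ is linear in the parameters of the last layer. So it is conditionally $N(0,\Sigma_m)$ given the other layers. By Lemma B.3, $\mathbb Ee^{-b^\top\Sigma_mb/2}\to e^{-b^\top\Sigma b/2}$ for all $b$. This is convergence of Laplace transforms to that of a constant, so $\Sigma_m\to\Sigma$ in probability.

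For bounded continuous $\tilde p$, the $z$-marginal of $\tilde p\,N(0,\Sigma_m)$ therefore converges in total variation. The reason is that the Gaussian density of $z$ converges in $L^1$, while the conditional mean of $\tilde p$ given $z$ converges pointwise and boundedly. For large $m$, $P_{m,D}$ is arbitrarily close in total variation to $\tilde p(U)\gamma_m$, with $\tilde p$ a truncation of $p_D$. The assertion follows. ∎

### B.4 Proof of Theorem 3.2

By the definition of $\delta$, we have $\varphi_{a_{D'}}^{-1}\circ\varphi_{a_D}=\varphi_\delta$. Pull both limit laws back by $\varphi_{a_D}$. By (9), they become $\nu$ and $j_\delta\nu$. Hence
$$\mathrm{LOOD}_W=-\mathbb E\log j_\delta=\mathbb E\big[\delta\cdot w+\tfrac12\delta^\top\Xi\delta-\log\det(I+\Theta\nabla\delta)\big].$$
All terms are integrable, because $\delta$ is Lipschitz and $z\mapsto z'$ is bi-Lipschitz and preserves orientation. Gaussian integration by parts gives $\mathbb E[\delta\cdot w]=\mathbb E\operatorname{tr}(\Theta\nabla\delta)$. This proves the first formula.

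For the second, take $X=Q$. By convergence in total variation, $\mathrm{LOOD}(Q)$ is the KL divergence between the $z$-marginals of the limit laws. Adjoining the function $w=\Theta K^{-1}z$ of $z$ does not change this divergence. The resulting pair has the same covariance and the same updates as before, with $\Xi$ replaced by $M_Q$. So the same calculation applies. The term $V$ involves only the training coordinates and does not depend on $Q$.

For anchored training the two runs end at the same $\hat z$, so
$$\delta=\eta\nabla R_{D'}(\hat z)-\eta\nabla R_D(\hat z)=\eta\,\ell'_S(\hat z_S)\,e_S .$$
The matrix $\Theta\nabla\delta$ has rank at most one, and its trace is
$$r=\eta\,\ell_S''(\hat z_S)\big[(I+\eta\Theta\nabla^2R_D)^{-1}\Theta\big]_{SS}.$$
The matrix in brackets lies between $0$ and $\Theta$ in the semidefinite order. The bound on $V$ follows from $0\le r-\log(1+r)\le r^2/2$. ∎

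## C Deferred Proofs for Sections 4 and 5

Until the last subsection, let $\chi=1$ and $\alpha=v/2$. Let $\psi_j$ be the $j$-th iterate of $\psi$. Differentiating the iteration gives $\mathbb EZ_iZ_j=1+v\min(i,j)$ and $\mathbb EZ_j^3=O(1+j^2)$. Hence
$$\mathbb ET=L,\quad \mathbb ET^2\sim\tfrac23\alpha L^3,\quad\mathbb ETZ\sim\alpha L^2,\quad\mathbb EZ^2\sim2\alpha L,\quad\mathbb ET^3=O(L^5).\tag{10}$$

The offspring law has mean one and a finite third moment. It is aperiodic, because $\psi'(0)=(\mathbb E\phi')^2>0$. We use two classical results for such laws (Kesten et al., 1966; Nagaev and Vakhtel, 2006):
$$\mathbb P(Z_j>0)\sim\frac1{\alpha j},\qquad \mathbb P(Z_j=k)\sim\frac{e^{-k/(\alpha j)}}{(\alpha j)^2}.\tag{11}$$
The second holds uniformly for $k/j$ in compact subsets of $(0,\infty)$.

### C.1 Predicting the size of the tree from its last generation

Limit laws for the total size given survival go back to Pakes (1971). Weak convergence does not suffice here, because we condition on the exact value of $Z$.

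**Lemma C.1.** *Let $\pi(k)=\frac L3(\alpha L+k)\mathbf 1_{k>0}$. Then $\mathbb E\big(\mathbb E[T\mid Z]-\pi(Z)\big)^2=o(L^3)$. Moreover, for fixed $|t|<1$,*
$$K(t)=\mathbb P(Z=0)+o(1/L),\qquad\Theta(t)\sim L/3,\qquad\Xi(t)\sim vL^3/45.\tag{12}$$

The limit of $\Theta(t)/L$ is known (Xiao et al., 2020).

*Proof.* Work in the Banach algebra of power series in $t$, normed by the sum of the absolute values of the coefficients. Define
$$q_j=\frac1{1+\alpha j(1-t)},\qquad y_j=\frac{1-q_j}{\alpha j}.$$
The series $q_j$ generates a geometric law. By (11) and Scheffé's lemma,
$$\|1-\psi_j-y_j\|=o(1/j).\tag{13}$$
Since $\psi'''(1)<\infty$, Taylor's formula in the unit ball of the algebra gives $\psi'(\psi_j)=1-2\alpha(1-\psi_j)+O(j^{-2})$. Also $y_j-y_{j+1}=\alpha y_jy_{j+1}=O(j^{-2})$. Hence
$$\big\|\psi'(\psi_j)-(1-\alpha y_{j+1})^2\big\|=o(1/j).$$
Both series in this difference have norm one, since $1-\alpha y_{j+1}=(j+q_{j+1})/(j+1)$. Moreover $1-\alpha y_{j+1}=q_{j+1}/q_j$, so the products telescope. Put $N=L-1$ and $q=q_N$. For each $\varepsilon>0$, uniformly in $\varepsilon N\le l\le N$,
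$$\prod_{j=l}^{N-1}\psi'(\psi_j)=\Big(\frac lN+\Big(1-\frac lN\Big)q\Big)^2+o(1)\quad\text{in norm.}\tag{14}$$
By (1), $\Theta=\sum_{l=0}^N\psi_l\prod_{j=l}^{N-1}\psi'(\psi_j)$. Each term has norm one, and $\|\psi_l-1\|\to0$. Summing (14) gives
$$\big\|\Theta-\tfrac L3(1+q+q^2)\big\|=o(L).\tag{15}$$

Let $q[k]$ be the coefficient of $t^k$ in $q$. The corresponding coefficient of $q^2$ is $q[k](k+1)/(1+\alpha N)$. So (15) implies
$$\sum_{k\ge1}\Big|\mathbb E[T;Z=k]-\pi(k)\frac{q[k]}{\alpha L}\Big|=o(L).$$
By (13), the measures $q[k]/(\alpha L)$ and $\mathbb P(Z=k)$ on $k\ge1$ differ by $o(1/L)$ in total variation. The function $\pi^2$ has integral $O(L^3)$ under both. By Cauchy–Schwarz, we may replace the first measure by the second in the last display.

Thus $Y=(\mathbb E[T\mid Z]-\pi(Z))\mathbf 1_{Z>0}$ satisfies $\mathbb E|Y|=o(L)$. By the third moment bounds, $\mathbb E|Y|^3=O(L^5)$. Therefore
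$$\mathbb EY^2\le(\mathbb E|Y|\cdot\mathbb E|Y|^3)^{1/2}=o(L^3).$$
The event $Z=0$ contributes at most $L^2/\mathbb P(Z=0)=O(L^2)$. This proves the first assertion.

For fixed $|t|<1$ we have $q(t)\to0$, so (13) and (15) give the first two limits in (12). Solving the recursion (1) for $\Lambda$ with the help of (14) gives
$$\Lambda(t)\sim\sum_{l<L}v\,(l/3)^2(l/L)^2\sim vL^3/45 .$$
Here the terms with $l<\varepsilon L$ contribute only $O(\varepsilon^3L^3)$. Since $\Xi=\Theta+\Lambda$, the third limit follows. ∎

### C.2 What queries can see

**Lemma C.2.** *Fix a finite set $X$, and divide all matrices by $\Xi(1)\sim\frac23\alpha L^3$. As $L\to\infty$:*

*(a) $\Xi_{XX}\to\frac{14}{15}I+\frac1{15}\mathbf 1\mathbf 1^\top$.*

*(b) $(M_Q)_{XX}\preceq(\frac56+o(1))I$, uniformly over all $Q\supseteq X$.*

*(c) There are sets $Q\supseteq X$, depending on $L$, with $(M_Q)_{XX}\succeq(c_d-o(1))I$.*

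*(d) $M_X\to\frac23\big(I-\mathbf 1\mathbf 1^\top/|X|\big)$.*

*Proof.* (a) This is the third limit in (12).

(b) Let $B(t)=\mathbb E\big[\mathbb E[T\mid Z]^2\,t^Z\big]$, and let $\zeta=(1,\mathbb E[T\mid Z])^\top$. The matrix-valued kernel
$$\begin{pmatrix}K&\Theta\\ \Theta&B\end{pmatrix}=\mathbb E\big[\zeta\zeta^\top(x\cdot y)^Z\big]$$
is positive semidefinite. Taking a Schur complement gives $M_Q\preceq B_{QQ}$ for every $Q$. By Lemma C.1, (10) and (11),
$$B(1)\sim\frac{L^2}9\Big(\alpha^2L^2\,\mathbb P(Z>0)+2\alpha L\,\mathbb EZ+\mathbb EZ^2\Big)\sim\frac59\alpha L^3\sim\frac56\,\Xi(1).$$
For fixed $|t|<1$, (12) gives $\mathbb E[|t|^Z;Z>0]=o(1/L)$, and $Z^2|t|^Z$ is bounded. Lemma C.1 then gives $B(t)=o(L^3)$, which proves (b).

(c) Let $(f,g)$ now denote the centered Gaussian field on the sphere with covariances $K,\Theta,\Xi$. Then $(M_Q)_{XX}$ is the covariance of the projection of $g(X)$ onto the span of $f(Q)$. Since $\mathbb EZ^2<\infty$, the field $f$ is twice continuously differentiable in mean square. So the variables
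$$Y_1(x)=\sqrt{\alpha L}\,\big(f(x)-\bar f\big),\qquad Y_2(x)=\mathcal Lf(x)/\sqrt{\alpha L},\qquad x\in X,$$
are $L^2$ limits of finite linear combinations of queries. It suffices to project onto these variables.

On functions of $t=x\cdot y$, the operator $\mathcal L$ acts by $\mathcal LF=tF'-(1-t^2)F''/(d-1)$. Hence
$$\mathcal LK(1)=\mathbb EZ=1,\qquad\mathcal L\Theta(1)=\mathbb ETZ,\qquad\mathcal L^2K(1)=\mathbb EZ^2+\frac{2\,\mathbb EZ(Z-1)}{d-1}.$$
By (12) and dominated convergence, the spherical means of the kernels satisfy $1-\bar K\sim1/(\alpha L)$ and $\bar\Theta\sim L/3$. Also $\bar f$ is uncorrelated with $\mathcal Lf(x)$. Put $\tilde g=g/\sqrt{\alpha L^3}$. At a single point we obtain
$$\operatorname{Cov}(Y_1,Y_2,\tilde g)\longrightarrow\begin{pmatrix}1&1&2/3\\ 1&\frac{2(d+1)}{d-1}&1\\ 2/3&1&2/3\end{pmatrix}.$$
Between distinct points of $X$, every covariance that involves $Y_1$ or $Y_2$ tends to zero. This follows from (12), together with Cauchy's estimates for the derivatives of $K-K(0)$ and $\Theta$ inside the unit disc.

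In the limit, $Y_1$ and $Y_2-Y_1$ are uncorrelated, with variances $1$ and $\frac{d+3}{d-1}$. So the projection of $\tilde g(X)$ has limiting covariance
$$\Big(\frac49+\frac19\cdot\frac{d-1}{d+3}\Big)I=\frac23\,c_d\,I .$$

(d) By (12), $K_{XX}=\mathbb P(Z=0)\mathbf 1\mathbf 1^\top+(\alpha L)^{-1}(I+o(1))$. The Sherman–Morrison formula gives $(\alpha L)^{-1}K_{XX}^{-1}\to I-\mathbf 1\mathbf 1^\top/|X|$. Also $\Theta_{XX}/L\to\frac23I+\frac13\mathbf 1\mathbf 1^\top$. Multiplying these limits proves (d). ∎

### C.3 Proofs of the main statements

*Proof of Theorem 4.1.* The values of $\Theta(1)$ and $\Xi(1)$ are in (10). Lemma C.2(b) and (c), with $X=\{x_S\}$, give the bounds on $\rho_L$. Adding the training inputs to $Q$ can only increase $M_Q(S,S)$, so these bounds do not involve the dataset. Since $\Theta(1)^2/\Xi(1)=O(1/L)$, (4) gives the uniform statement. The statement for fixed $Q$ follows in the same way from (3) and Lemma C.2(d). ∎

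*Proof of Theorem 4.2.* We have $\eta\|\Theta_{D'D'}\|_{\rm op}\le\eta_0|D'|<1$. So each step on the training predictions is bi-Lipschitz, uniformly in $L$, and so is the map $z\mapsto z'$. It follows that $V=O(1)$ and $|\delta(z)|\le C(1+|z|)/L$. Substituting Lemma C.2(a)–(c) into (3) gives the two displays. The last assertion follows from $\frac56\big/\frac{14}{15}=\frac{25}{28}$. ∎

*Proof of Proposition 5.1.* We use standard facts on branching processes with finite variance (Athreya and Ney, 1972). For every $\chi$, projection onto $f(x_S)$ and the Schur complement argument of Lemma C.2(b) give
$$(\mathbb ET)^2\le\rho_L\,\mathbb ET^2\le\mathbb E\big[\mathbb E[T\mid Z]^2\big]\le\frac{(\mathbb ET)^2}{\mathbb P(Z=0)}+\mathbb E[T^2;Z>0].$$

If $\chi<1$, then $\mathbb P(Z>0)\to0$, and $T$ converges in $L^2$ to the total progeny. The total progeny has mean $1/(1-\chi)$ and variance $(v+\chi-\chi^2)/(1-\chi)^3$. Hence
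$$\lim\rho_L=\lim\frac{(\mathbb ET)^2}{\mathbb ET^2}=\frac{1-\chi}{1-\chi^2+v}.$$

If $\chi>1$, then $Z_j/\chi^j$ converges in $L^2$ to a nonzero limit. So $T/\chi^{L-1}$ converges in $L^2$ to a multiple of that limit, and $(\mathbb ETZ)^2\sim\mathbb ET^2\,\mathbb EZ^2$. Projection onto $\mathcal Lf(x_S)$ alone gives
$$\rho_L\ge\frac{(\mathbb ETZ)^2}{\mathbb ET^2\cdot\frac{d+1}{d-1}\,\mathbb EZ^2}\longrightarrow\frac{d-1}{d+1}.\qquad∎$$
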